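# From Interpolation to Extrapolation: Worst-Case Forgetting of Gradient-Only Optimizers on Realizable Convex Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

The SPIN optimizer of Wu, Wang and Lin aims to reduce forgetting by evaluating gradients between a fast iterate and its moving average. We determine how much such a mechanism can guarantee. We consider deterministic optimizers on arbitrarily long, adversarially ordered streams of smooth convex losses with a common minimizer, in dimension at least three. Plasticity is measured by the worst-case regret $R$. Forgetting is measured by $F(m)$, the worst-case sum over time of the average loss on the previous $m$ examples.

We prove $R\cdot F(m)=\Omega(m^2)$ for a class of *interpolating* optimizers that contains SPIN-SGD, momentum, iterate averaging and Schedule-Free SGD. Plain SGD already attains this bound. In contrast, SPIN-SGD with a *negative* interpolation coefficient, tuned to $m$ and deployed at its gradient point, achieves $R=O(1)$ and $F(m)=O(m)$. Both orders are optimal.

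We then consider all windows at once. For positive nondecreasing $\Phi$, an optimizer with preset, bounded, convergent gradient weights can achieve $F(m)=O(\Phi(m))$ if and only if $\sum_m 1/\Phi(m)<\infty$. An adaptive optimizer passes this barrier, with $R=O(1)$ and $F(m)=O(m\log\log m)$.

## 1 Introduction

In Online Continual Learning (OCL), a model sees each example once and should remain accurate on it afterwards. Wu, Wang and Lin [1] proposed to handle part of this problem inside the optimizer, which receives nothing but gradients. With SGD as its base, their SPIN optimizer is

$$
x_t=(1-\beta)\phi_t+\beta\theta_t,\qquad 
\phi_{t+1}=\phi_t-\gamma\nabla f_t(x_t),\qquad 
\theta_{t+1}=\theta_t+\alpha(\phi_{t+1}-\theta_t),
\tag{1}
$$

where $\alpha,\beta\in[0,1]$. They report consistent empirical gains, interpret the update as a regularized Newton step, and prove a regret bound of order $\sqrt{T/\alpha}$ on convex losses.

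A regret bound evaluates each loss only when it arrives, so it does not measure forgetting. Moreover, SGD can also forget less by lowering its learning rate, at the price of slower learning. The relevant comparison is therefore with the whole trade-off curve of SGD. This leads to our question: *can an optimizer that sees only gradients guarantee less forgetting than SGD at the same regret, and if so, how much less?*

We answer it for smooth convex losses with a common minimizer, presented in adversarial order. The optimizers are deterministic and stay at their initial point until they receive a nonzero gradient. Our lower bounds use dimension at most three and place no limit on the length of the stream. The contributions are as follows.

(1) **Interpolation does not improve the worst-case trade-off.** Suppose the gradient weights are preset, bounded and nonnegative, and never exceed their limiting values. Then $R\cdot F(m)=\Omega(m^2)$, however the deployed model is computed from the gradients (Theorem 1). This covers (1) for all $\alpha,\beta\in[0,1]$ and $\gamma>0$.

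(2) **Extrapolation removes the trade-off.** For every fixed $\beta\in[-1,0)$, a suitable tuning of (1) that deploys $x_t$ has $R=O(1)$ and $F(m)=O(m)$. No optimizer in our model improves either order (Theorem 2 and Proposition 2).

(3) **A Kraft-type inequality determines the attainable forgetting curves.** Preset, bounded, convergent weights force $\sum_{m\ge2}1/F(m)=O(1)$, even if they vary over time or are negative. Up to constants, this is the only constraint on nondecreasing target curves (Theorem 3). Adapting the weights to the stream, using a known bound on the norm of the minimizer, does strictly better (Theorem 4).

## 2 Related Work

**Forgetting in Realizable Continual Learning.** Evron et al. [2] show that sequential least squares can forget almost everything under an adversarial order. Their example uses slowly rotating tasks, and our hard streams build on that idea. For $n$ cyclic tasks and $T$ steps, they prove a last-iterate lower bound of order $n^2/T$. Cai and Diakonikolas [3] obtain $\tilde O(n/T)$ in the realizable case with step sizes $O(1/n)$, which slow down learning. For i.i.d. tasks, nearly optimal rates are now known at constant step size [4]. Cao, Cheng and Shen [5] give upper bounds on forgetting in convex OCL and note the absence of matching lower bounds. These works analyze particular update rules. We bound whole classes of optimizers on arbitrary orders.

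**Online Learning.** Constant regret for SGD on realizable smooth losses is classical [6]. Averages of past losses over a sliding window appear in the local regret of Hazan, Singh and Zhang [7], whose algorithms can re-evaluate those losses. Our optimizers cannot.

**Averaging-Based Optimization.** SPIN shares its form with Schedule-Free optimization [8] and Generalized Primal Averaging (GPA) [9]. Sahu, Hogan and Wells [10] show that momentum can be suboptimal for tracking a moving optimum. Here the optimum is fixed and the criterion is retention. Our linear optimizers are online versions of the fixed-step methods of Drori and Teboulle [11], and our energy arguments follow the dissipativity approach to dynamical systems and optimizers [12, 13].

**Fast and Slow Weights.** The coupling that we use is not new. Decaying fast weights go back to Hinton and Plaut [14]. With one anchor, our update is a variant of single-worker elastic averaging [15], and Lookahead [16] also retracts part of each update. Coupled variables at geometric time scales are due to Benna and Fusi [17] and were applied to continual learning in [18]. Our adaptive rule is the multiplicative Prod update [19]. To our knowledge, the forgetting guarantees and lower bounds below are new.

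## 3 Preliminaries

**Realizable Streams.** Fix $d\ge3$. A stream is a sequence of convex, $1$-smooth losses $f_1,f_2,\ldots:\mathbb R^d\to[0,\infty)$ that all vanish at some $x^\star$ with $\|x^\star\|\le1$. Finite streams are padded with zero losses, and $f_s=0$ for $s\le0$. For $L$-smooth losses and $\|x^\star\|\le D$, the quantities $R$ and $F(m)$ below scale by $LD^2$.

**Gradient-Only Optimizers.** At step $t$, an optimizer chooses a query point $x_t$ and a deployed model $w_t$, both deterministic functions of $g_1,\ldots,g_{t-1}$. It then receives $g_t=\nabla f_t(x_t)$. We require $x_t=0$ as long as all earlier gradients are zero.

**Plasticity and Forgetting.** With suprema taken over all streams, define

$$
R=\sup\sum_{t\ge1} f_t(w_t),\qquad 
F(m)=\sup\sum_{t\ge1}\frac1m\sum_{j=1}^m f_{t-j}(w_t).
$$

Thus $R$ is the static regret. On any stream, there are at most $F(m)/\epsilon$ steps at which the average loss on the previous $m$ examples exceeds $\epsilon$. Throughout, $m\ge2$.

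**Standard Inequalities.** Write $\tilde x_t=x_t-g_t$. Smoothness and convexity [20, Theorem 2.1.5] give

$$
\tfrac12\|g_t\|^2\le f_t(x_t)\le\langle g_t,x_t-x^\star\rangle-\tfrac12\|g_t\|^2,
\tag{2}
$$

$$
f_t(w)\le f_t(x_t)+\tfrac12\|w-\tilde x_t\|^2\quad\text{for all }w.
\tag{3}
$$

## 4 Method

Section 4.1 defines the optimizer behind our upper bounds. Section 4.2 describes optimizers by their gradient weights and states the main lower-bound tool. Section 4.3 states the theorems. All proofs are in Appendix A.

### 4.1 The Anchored Optimizer

The optimizer keeps anchors $\theta^k_t$ with rates $\alpha_k\in(0,\frac12]$ and masses $\pi_k>0$, where $\sum_k\pi_k\le1$. All vectors start at zero. It deploys $w_t=x_t$ and updates

$$
\delta^k_t=\tilde x_t-\theta^k_t,\qquad 
\theta^k_{t+1}=\theta^k_t+\alpha_k\delta^k_t,\qquad 
x_{t+1}=\tilde x_t-\sum_k\pi_k\alpha_k\delta^k_t.
\tag{4}
$$

With one anchor, this is SPIN with a negative $\beta$. Indeed, put $\phi_t=(x_t+\pi_1\theta^1_t)/(1+\pi_1)$. Then $\phi_{t+1}=\phi_t-g_t/(1+\pi_1)$ and $\phi_{t+1}-\theta^1_t=\delta^1_t/(1+\pi_1)$. Hence (4) coincides with (1) for

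$$
\beta=-\pi_1,\qquad \gamma=\frac1{1+\pi_1},\qquad \alpha=(1+\pi_1)\alpha_1.
\tag{5}
$$

The *adaptive* version uses masses $\pi_{k,t}$ in (4) and then sets

$$
\pi_{k,t+1}=\pi_{k,t}\left(1+\tfrac16\alpha_k\|\delta^k_t\|^2\right).
\tag{6}
$$

### 4.2 A Unified View

Call an optimizer **linear** if

$$
x_t=-\sum_{s<t}h_{t,s}\,g_s,
$$

where the scalars $h_{t,s}$ are fixed in advance, are uniformly bounded, and have limits $a_s=\lim_{t\to\infty}h_{t,s}$. The deployed model $w_t$ may be any function of the past gradients. Call a linear optimizer **interpolating** if $0\le h_{t,s}\le a_s$ for all $t>s$.

SPIN-SGD has $h_{t,s}=\gamma\big(1-\beta(1-\alpha)^{t-s}\big)$, so it is interpolating for all $\alpha,\beta\in[0,1]$. With bounded learning rates, so are SGD with any output averaging, SGD with constant momentum in $[0,1)$, GPA and Schedule-Free SGD. Lookahead and (4) are linear, but they give a recent gradient more weight than it eventually keeps.

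Fix a linear optimizer. By a diagonal argument, there are times $\tau_1<\tau_2<\cdots$ along which

$$
h_{\tau_k+i,\,\tau_k+j}\to b_{ij}\quad(i>j\ge1),\qquad a_{\tau_k+j}\to\bar a_j\quad(j\ge1).
$$

A *probe* is a vector $p\in\mathbb R^n$, for any $n$. Its *response* $y$ and *cost* $\mathcal D(p)$ are

$$
y_i=p_i+\sum_{j<i}b_{ij}p_j,\qquad 
\mathcal D(p)=\sum_i\bar a_ip_iy_i-\frac12\Big(\sum_i\bar a_ip_i\Big)^2.
$$

Let $V_m(y)$ be the sum, over all windows of $m$ consecutive indices in $\{1,\ldots,n\}$, of the empirical variance of $y$ on the window, normalized by $1/m$.

**Proposition 1 (Probe Inequality).** *For every linear optimizer, every probe $p$ and every $\lambda>0$ with $\lambda\ge\mathcal D(p)$,*

$$
F(m)\ge\frac{V_m(y)}{12\lambda}.
$$

*If $R<\infty$, then also $\bar a_j\ge1/(12R)$ for all $j$. Least-squares losses in three coordinates suffice for both bounds.*

A probe moves the iterate sideways along the path $y$. Its cost measures how much closer this brings the iterate to $x^\star$, and so limits how often the probe can be repeated. For SPIN with $0<\alpha\le1$,

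$$
\mathcal D(p)=\gamma\left(1-\tfrac\gamma2\right)\|p\|^2-\beta\gamma^2\sum_{j<i}(1-\alpha)^{i-j}p_ip_j .
$$

A positive $\beta$ makes sustained drift cheaper for the adversary, and a negative $\beta$ makes it more expensive.

### 4.3 Theoretical Analysis

We begin with a lower bound that applies to every optimizer of Section 3.

**Proposition 2 (Universal Floor).** *Every gradient-only optimizer has $R\ge\frac12$ and $F(m)\ge m/64$.*

Interpolating optimizers cannot approach both values at once.

**Theorem 1 (Interpolation).** *Every interpolating optimizer satisfies*

$$
R\cdot F(m)\ge\frac{m^2-1}{1728}.
$$

*SGD with step size $\gamma\in(0,1]$ and $w_t=x_t$ has $R\le1/(2\gamma)$ and $F(m)\le1/\gamma+\gamma m^2$. In particular, it has $R\cdot F(m)\le m^2$ for every $\gamma\in[1/m,1]$.*

**Theorem 2 (Extrapolation).** *Fix $m$ and $\beta\in[-1,0)$. Run (1) from $\phi_1=\theta_1=0$ with $\gamma=1/(1-\beta)$ and $\alpha=(1-\beta)/m$, and deploy $w_t=x_t$. Then*

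$$
R\le1,\qquad F(m)\le3+\frac{18m}{|\beta|}.
$$

At $\beta=-1$ this gives $F(m)\le20m$, with the same two state vectors as SPIN. The tuning depends on $m$. The next theorem shows that no single linear optimizer is optimal for all $m$.

**Theorem 3 (Attainable Forgetting Curves).**

*(a) Every linear optimizer satisfies*

$$
\sum_{m\ge2}\frac1{F(m)}\le1152.
$$

*(b) Let $\Phi$ be positive and nondecreasing with $\sum_{m\ge1}1/\Phi(m)\le1$. Take $\alpha_k=2^{-k}$ and $\pi_k=2^{k-2}/\Phi(2^{k-1})$ for $k\ge1$. Then (4) is a linear optimizer with $R\le1$ and $F(m)\le75\,\Phi(m)$ for all $m$.*

For example, a linear optimizer can achieve $F(m)=O(m\log^{1+\epsilon}m)$ for any $\epsilon>0$, with constant regret. None can achieve $F(m)=O(m\log m)$, whatever its regret. Adaptivity removes this obstruction.

**Theorem 4 (Adaptive Masses).** *Take $\alpha_k=2^{-k}$ and $\pi_{k,1}=1/(2k(k+1))$ for $k\ge1$. The optimizer (4), (6) has $R\le1$. For every $m$, with $k=\lceil\log_2m\rceil$,*

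$$
F(m)\le3+144\,m\ln\big(2k(k+1)\big).
$$

*Hence $F(m)=O(m\log\log m)$ as $m\to\infty$.*

**Table 1.** Best worst-case forgetting subject to $R=O(1)$.

| Optimizer class | Tuned to one $m$ | All $m$ at once |
|---|---|---|
| Interpolating | $\Theta(m^2)$ | $\Theta(m^2)$ |
| Linear | $\Theta(m)$ | $O(\Phi(m))$ iff $\sum1/\Phi(m)<\infty$, for nondecreasing $\Phi$ |
| Gradient-only | $\Theta(m)$ | between $\Omega(m)$ and $O(m\log\log m)$ |

## 5 Analysis

**Q1: How far can the guarantees for SPIN be improved?** Within $\beta\in[0,1]$, they can beat tuned SGD by at most a constant factor. Suppose an interpolating optimizer has values $R$ and $F(m)$, and run SGD with $\gamma=\max\{1/m,\,1/(2R)\}$. By Theorem 1 and Proposition 2, its regret is at most $R$ and its forgetting is at most

$$
2\gamma m^2=\max\{2m,\;m^2/R\}\le2304\,F(m).
$$

This does not contradict the experiments of [1], which involve noise and nonconvex models. It shows that their regularized-Newton interpretation cannot yield a better worst-case order on realizable convex streams.

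**Q2: What follows for recurring tasks?** If $n\ge2$ tasks are visited cyclically, the average over a window of length $n$ is the joint loss $\bar f$. Theorem 2 with $m=n$ and $\beta=-1$ gives

$$
\frac1T\sum_{t=n+1}^{n+T}\bar f(x_t)\le\frac{20n}{T},
$$

with regret at most $1$. SGD with step size $O(1/n)$, as used in [3], has regret $\Omega(n)$ already when every task is $\frac12\|w-x^\star\|^2$ with $\|x^\star\|=1$. Our bound is a time average, whereas [2, 3] treat the last iterate.

**Q3: How much optimizer memory is needed?** Theorem 2 uses one anchor. Theorems 3(b) and 4 use one anchor per dyadic scale. Their proofs apply unchanged to all $m\le M$ if only the first $\lceil\log_2M\rceil$ anchors are kept. The lower bounds allow unlimited memory.

## 6 Conclusion and Limitations

On realizable smooth convex streams, interpolating toward an average has the same worst-case stability–plasticity trade-off as SGD at best. Extrapolating away from the average reduces forgetting at constant regret from order $m^2$ to the optimal order $m$. For linear optimizers, a single summability condition describes what can be achieved across all windows.

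**Limitations:** The results assume a common minimizer and exact gradients, and we report no experiments. Theorems 1 and 3(a) do not cover nonlinear base optimizers such as AdamW. Their hard streams contain no replay, and we do not bound their length. The constants are not optimized. It remains open whether one gradient-only optimizer can have $R=O(1)$ and $F(m)=O(m)$ for all $m$, with dimension-free constants.

## References

[1] Y. Wu, Z. Wang, S. Lin. From generic to dedicated: A novel optimizer for online continual learning. NeurIPS 2026. arXiv:2610.27835.

[2] I. Evron, E. Moroshko, R. Ward, N. Srebro, D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? COLT 2022.

[3] X. Cai, J. Diakonikolas. Last iterate convergence of incremental methods and applications in continual learning. arXiv:2403.06873.

[4] M. Schliserman, T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469.

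[5] R. Cao, Y. Cheng, L. Shen. Formalizing forgetting: Theory of forgetting for online continual learning. arXiv:2610.14787.

[6] N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS 2010.

[7] E. Hazan, K. Singh, C. Zhang. Efficient regret minimization in non-convex games. ICML 2017.

[8] A. Defazio, X. Yang, H. Mehta, K. Mishchenko, A. Khaled, A. Cutkosky. The road less scheduled. NeurIPS 2024.

[9] A. Defazio, K. Mishchenko, P. Raman, H.-J. M. Shi, L. Xiao. Smoothing DiLoCo with primal averaging for faster training of LLMs. arXiv:2512.17131.

[10] S. Sahu, C. J. Hogan, M. T. Wells. On the provable suboptimality of momentum SGD in nonstationary stochastic optimization. arXiv:2601.12238.

[11] Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: A novel approach. Mathematical Programming, 2014.

[12] J. C. Willems. Dissipative dynamical systems, part I: General theory. Archive for Rational Mechanics and Analysis, 1972.

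[13] B. Hu, L. Lessard. Dissipativity theory for Nesterov's accelerated method. ICML 2017.

[14] G. E. Hinton, D. C. Plaut. Using fast weights to deblur old memories. Cognitive Science Society, 1987.

[15] S. Zhang, A. Choromanska, Y. LeCun. Deep learning with elastic averaging SGD. NeurIPS 2015.

[16] M. R. Zhang, J. Lucas, G. Hinton, J. Ba. Lookahead optimizer: k steps forward, 1 step back. NeurIPS 2019.

[17] M. K. Benna, S. Fusi. Computational principles of synaptic memory consolidation. Nature Neuroscience, 2016.

[18] C. Kaplanis, M. Shanahan, C. Clopath. Continual reinforcement learning with complex synapses. ICML 2018.

[19] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.

[20] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

# Appendix

## A Proofs

### A.1 Proof of Proposition 1 (Probe Inequality)

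By a limit in $\lambda$, it suffices to treat $\lambda>\max\{\mathcal D(p),0\}$. The losses depend on three coordinates, which we identify with $\mathbb C\times\mathbb R$. Write $\iota$ for the imaginary unit and $P$ for the projection onto the plane $\mathbb C$. All gradients will lie in this plane, and hence so will all queries.

**1. Hiding a Sign.** Let $\rho=1/\sqrt2$ and $x^\star=(\rho,\sigma\rho)$, where $\sigma=\pm1$ is uniformly random. Suppose we wish to return a planar gradient $g_t$ that is orthogonal to

$$
z_t=x_t-g_t-\rho\in\mathbb C.
$$

Let $f_t$ be half the squared distance to the line through $x^\star$ and $\tilde x_t=x_t-g_t$. This is a $1$-smooth least-squares loss that vanishes at $x^\star$. The line has direction $(z_t,-\sigma\rho)$, which is orthogonal to $g_t$. So $x_t$ projects onto the line at $\tilde x_t$, and $\nabla f_t(x_t)=g_t$ for both signs. Consequently, no deployed model depends on $\sigma$.

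For any $w$, put $\xi=w-\tilde x_t$. By Cauchy–Schwarz,

$$
\mathbb E_\sigma f_t(w)=\frac12\left(\|\xi\|^2-\frac{\langle P\xi,z_t\rangle^2+\rho^2\xi_3^2}{|z_t|^2+\rho^2}\right)
\ge\kappa(|z_t|)\,|Pw-\rho-z_t|^2,
\tag{7}
$$

where $\kappa(r)=\rho^2/(2(r^2+\rho^2))$. The function $\psi(r)=r^2\kappa(r)$ is increasing, and

$$
\int_0^\rho\psi(r)\frac{dr}{r}=\frac{\ln2}{8}>\frac1{12}.
\tag{8}
$$

**2. One Episode.** Fix a small $\varepsilon>0$. The stream consists of episodes of length $n$, separated by zero losses. The constants in $O(\cdot)$ below depend only on $p$ and $\sup|h_{t,s}|$.

Before an episode, define the resting error

$$
\zeta=-\rho-\sum_sa_sg_s,
$$

where the sum runs over the finitely many nonzero gradients issued so far. Initially $|\zeta|=\rho$, and (10) below shows that $\zeta$ stays nonzero. Start the episode at time $\tau+1$, where $\tau=\tau_k$ is so large that, for $j<i\le n$,

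$$
x_{\tau+i}-\rho=\zeta(1+\eta_i)-\sum_{j<i}h_{\tau+i,\tau+j}\,g_{\tau+j},
$$

$$
|\eta_i|,\quad|h_{\tau+i,\tau+j}-b_{ij}|,\quad|a_{\tau+i}-\bar a_i|\ \le\ \varepsilon^2.
$$

This is possible because $h_{t,s}\to a_s$ for each earlier gradient. During the episode, set

$$
z_{\tau+i}=\frac{x_{\tau+i}-\rho}{1+\iota\varepsilon p_i},\qquad 
g_{\tau+i}=\iota\varepsilon p_i\,z_{\tau+i}.
$$

Then $z_t=x_t-g_t-\rho$ and $g_t\perp z_t$, so Step 1 applies. Induction on $i$ gives

$$
z_{\tau+i}=\zeta\big(1-\iota\varepsilon y_i+O(\varepsilon^2)\big).
\tag{9}
$$

The next resting error is therefore

$$
\zeta'=\zeta-\sum_ia_{\tau+i}\,g_{\tau+i}
=\zeta\Big(1-\iota\varepsilon\sum_i\bar a_ip_i-\varepsilon^2\sum_i\bar a_ip_iy_i+O(\varepsilon^3)\Big).
$$

Taking absolute values, for all sufficiently small $\varepsilon$,

$$
\ln|\zeta'/\zeta|=-\varepsilon^2\mathcal D(p)+O(\varepsilon^3)\ge-\lambda\varepsilon^2.
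\tag{10}
$$

**3. Forgetting in One Episode.** Consider a window of $m$ steps inside the episode, and the model deployed just after it. The mean squared distance from any point to the $z_t$ in the window is at least their empirical variance. By (9), this variance is $|\zeta|^2(\varepsilon^2\operatorname{Var}(y)+O(\varepsilon^3))$, with $\operatorname{Var}(y)$ taken over the same window. Also $\kappa(|z_t|)=\kappa(|\zeta|)(1+O(\varepsilon))$, uniformly in $\zeta$. Summing (7) over the windows, the episode contributes expected forgetting at least

$$
\varepsilon^2\psi(|\zeta|)\big(V_m(y)-O(\varepsilon)\big).
$$

**4. Summing over Episodes.** By (10), the resting error before episode $l=0,1,\ldots$ has modulus at least $\rho\exp(-\lambda\varepsilon^2l)$. Since $\psi$ is increasing, (8) gives

$$
\varepsilon^2\sum_{l\ge0}\psi\big(\rho e^{-\lambda\varepsilon^2l}\big)\ge\int_0^\infty\psi(\rho e^{-\lambda s})\,ds\ge\frac1{12\lambda}.
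\tag{11}
$$

One of the two signs does at least as well as the average. Thus $F(m)\ge(V_m(y)-O(\varepsilon))/(12\lambda)$. Let $\varepsilon\to0$.

**5. Regret.** Let $p=(0,\ldots,0,1)\in\mathbb R^j$, so that $\mathcal D(\pm p)=\bar a_j-\bar a_j^2/2\le\bar a_j$. In each episode, use $p$ or $-p$ according to a fresh fair coin.

At the last step $t$ of the episode, $w_t$ depends neither on this coin nor on $\sigma$. By (9), the two possible values of $z_t$ are $\zeta(1\mp\iota\varepsilon+O(\varepsilon^2))$. By (7), the conditional expectation of $f_t(w_t)$ given the earlier coins is at least $\varepsilon^2\psi(|\zeta|)(1-O(\varepsilon))$.

For $\lambda>\max\{\bar a_j,0\}$, inequality (10) holds for every outcome of the coins, and each outcome is a valid stream. Hence (11) gives $R\ge1/(12\lambda)$ for every such $\lambda$. If $R$ is finite, this forces $\bar a_j\ge1/(12R)$. ∎

**A Consequence.** Suppose that $F(m_0)<\infty$ for some $m_0\ge2$. Then

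$$
\mathcal D(p)\ge0\quad\text{for every probe }p.
\tag{12}
$$

To see this, pad $p$ with zeros so that $n\ge m_0$, which leaves $\mathcal D(p)$ unchanged. If $y$ is not constant, then $V_{m_0}(y)>0$, and Proposition 1 forces $\mathcal D(p)>0$. Such probes are dense, because $p\mapsto y$ is a linear bijection. Continuity gives (12).

### A.2 Proof of Proposition 2 (Universal Floor)

Let $\sigma=\pm1$ be uniform, and write $u,v$ for the first two coordinates of $w$. The single loss $f_1(w)=\frac12(u-\sigma)^2$ gives $R\ge\frac12$.

For forgetting, let $\rho=1/\sqrt2$ and $x^\star=(\rho,\sigma\rho,0,\ldots,0)$. Take

$$
f_t(w)=\tfrac14(u-\sigma v)^2\quad(t\le m),\qquad f_t(w)=\tfrac12(u-\rho)^2\quad(t>m).
$$

The first $m$ queries and gradients are zero, and the later losses do not involve $\sigma$. So the deployed models do not depend on $\sigma$. At time $m+k+1$, with $1\le k<m$ and $q=k/m$, the expected window loss is at least

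$$
\tfrac14\big[(1-q)u^2+q(u-\rho)^2\big]\ge\tfrac18\,q(1-q).
$$

Summing over $k$ gives $F(m)\ge(m^2-1)/(48m)\ge m/64$. ∎

### A.3 Proof of Theorem 1 (Interpolation)

By Proposition 2, both $R$ and $F(m)$ are positive, so we may assume that both are finite.

**1. A Steady Drift.** By Proposition 1, the numbers $p_j=1/\bar a_j$ lie in $(0,12R]$. Use the first $n$ of them as a probe. The entries $y_i$ do not depend on $n$. Interpolation gives $b_{ij}p_j\le1$, so

$$
c_i:=y_i-\left(i-\tfrac12\right)\le12R.
$$

The cost is

$$
\mathcal D(p)=\sum_{i\le n}y_i-\frac{n^2}{2}=\sum_{i\le n}c_i\le12Rn.
$$

By (12) this sum is nonnegative. Hence $\sum_{i\le n}|c_i|\le24Rn$ for every $n$. It follows that infinitely many $n$ satisfy

$$
\sum_{i=n-m+1}^n|c_i|\le24Rm+1.
\tag{13}
$$

**2. The Variance of the Response.** On each window,

$$
\operatorname{Var}(y_i)\ge\operatorname{Var}(i)+2\operatorname{Cov}(i,c_i),\qquad \operatorname{Var}(i)=\frac{m^2-1}{12}.
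$$

Sum the covariances over all windows. An index $i$ with $m\le i\le n-m+1$ occurs once in each window position, so the coefficient of $c_i$ is $\frac1m\sum_{l=1}^m(l-\frac{m+1}2)=0$. Only the first and last $m-1$ indices remain. Along the sequence (13), their contribution is bounded independently of $n$. Therefore

$$
V_m(y)\ge\frac{n(m^2-1)}{12}-O(1).
$$

Apply Proposition 1 with $\lambda=12Rn$ and let $n\to\infty$ along this sequence. This gives $F(m)\ge(m^2-1)/(1728R)$.

**3. SGD.** For $\gamma\le1$, inequality (2) gives

$$
\|x_{t+1}-x^\star\|^2\le\|x_t-x^\star\|^2-2\gamma f_t(x_t).
$$

Hence $R\le1/(2\gamma)$ and $\sum_t\|g_t\|^2\le1/\gamma$. By (2) and (3), $f_s(x_t)\le2f_s(x_s)+\|x_t-x_s\|^2$. By Cauchy–Schwarz,

$$
\sum_{t>j}\|x_t-x_{t-j}\|^2\le\gamma^2j^2\sum_t\|g_t\|^2\le\gamma j^2.
$$

Averaging over $j\le m$ gives $F(m)\le1/\gamma+\gamma m^2$. ∎

### A.4 Proof of Theorem 2 (Extrapolation)

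We analyze (4) with any finite or countable set of anchors, since the same bounds are used for Theorems 3 and 4. Define

$$
E_t=\|x_t-x^\star\|^2+\sum_k\pi_k\|\theta^k_t-x^\star\|^2,\qquad 
G_t=\sum_k\pi_k\alpha_k\|\delta^k_t\|^2,\qquad 
Q_k=\alpha_k\sum_t\|\delta^k_t\|^2.
$$

**1. Energy Decrease.** By (2), $\|\tilde x_t-x^\star\|^2\le\|x_t-x^\star\|^2-2f_t(x_t)$. Expanding the squares, the move from $(\tilde x_t,\theta_t^k)$ to $(x_{t+1},\theta^k_{t+1})$ changes the energy by

$$
-2\sum_k\pi_k\alpha_k\|\delta^k_t\|^2+\sum_k\pi_k\alpha_k^2\|\delta^k_t\|^2+\Big\|\sum_k\pi_k\alpha_k\delta^k_t\Big\|^2\le-G_t.
\tag{14}
$$

The inequality uses Cauchy–Schwarz with $\sum_k\pi_k\le1$, and then $\alpha_k\le\frac12$. Thus

$$
E_{t+1}\le E_t-2f_t(x_t)-G_t.
\tag{15}
$$

Since $E_1\le2$, we obtain $\sum_tf_t(x_t)\le1$ and $Q_k\le2/\pi_k$.

**2. From Anchor Gaps to Forgetting.** Fix $k$ and a lag $j\le1/\alpha_k$. For $t>j$, the anchor update gives

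$$
\tilde x_t-\tilde x_{t-j}=\delta^k_t-\delta^k_{t-j}+\alpha_k\sum_{i=1}^j\delta^k_{t-i}.
$$

By the triangle inequality in $\ell_2$,

$$
\sum_{t>j}\|\tilde x_t-\tilde x_{t-j}\|^2\le(2+j\alpha_k)^2\sum_t\|\delta^k_t\|^2\le\frac{9Q_k}{\alpha_k}.
$$

By (3) and $x_t=\tilde x_t+g_t$,

$$
f_{t-j}(x_t)\le f_{t-j}(x_{t-j})+\|g_t\|^2+\|\tilde x_t-\tilde x_{t-j}\|^2.
$$

Whenever $\sum_tf_t(x_t)\le1$, inequality (2) gives $\sum_t\|g_t\|^2\le2$, and so

$$
\sum_tf_{t-j}(x_t)\le3+\frac{9Q_k}{\alpha_k}.
\tag{16}
$$

This step does not use the masses.

**3. Final Bound.** Combining the two steps and averaging over $j\le m$,

$$
R\le1,\qquad F(m)\le3+\frac{18}{\pi_k\alpha_k}\quad\text{whenever }m\le1/\alpha_k.
\tag{17}
$$

Take one anchor with $\pi_1=|\beta|$ and $\alpha_1=1/m$. By (5), this is the optimizer in the theorem. ∎

### A.5 Proof of Theorem 3 (Attainable Forgetting Curves)

For part (a), we may assume that some $F(m)$ is finite, so (12) holds. We show that an orthonormal family of out-and-back probes has average cost at most one, and that all time scales must share this budget.

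**1. Step Responses Are Bounded.** The map $p\mapsto y$ is lower triangular with unit diagonal, so we may specify a probe by its response. For $j\le i$, consider the probe of length $i$ with response $y_l=\mathbf 1\{l\ge j\}$, and let

$$
S_{i,j}=\sum_{l\le i}\bar a_lp_l.
$$

This probe vanishes before index $j$, so its cost is $S_{i,j}-S_{i,j}^2/2$. By (12), $0\le S_{i,j}\le2$.

**2. The Cost of a Closed Path.** Let $v\in\mathbb R^n$ have sum zero. Let $p^v$ be the probe with response $y_i=v_1+\cdots+v_i$, so that $y_n=0$. Put $u_i=\sum_{l\le i}\bar a_lp^v_l$. By linearity and triangularity, $u_i=\sum_{j\le i}S_{i,j}v_j$. Summation by parts gives

$$
\mathcal D(p^v)\le\sum_iy_i(u_i-u_{i-1})=-\sum_iv_iu_{i-1}=-\sum_{j<i}S_{i-1,j}\,v_iv_j.
$$

Let $v$ range over an orthonormal basis of the zero-sum subspace. Then $\sum_vvv^\top=I-\frac1n\mathbf 1\mathbf 1^\top$, so $\sum_vv_iv_j=-1/n$ for $i\ne j$. Therefore

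$$
\sum_v\mathcal D(p^v)\le\frac1n\sum_{j<i}S_{i-1,j}\le n-1.
\tag{18}
$$

**3. The Haar Basis.** Let $n\ge8$ be a power of two, and use the Haar basis. For each $\ell\in\{2,4,\ldots,n\}$, it contains $n/\ell$ vectors supported on intervals of length $\ell$. Each equals $\ell^{-1/2}$ on the first half of its interval and $-\ell^{-1/2}$ on the second half.

Fix such a vector $v$ with $\ell\ge8$, and let $\ell/8<m\le\ell/4$. On each half, the response is affine with slope $\pm\ell^{-1/2}$. Each half contains at least $\ell/4$ windows of length $m$. Hence

$$
V_m(y)\ge2\cdot\frac\ell4\cdot\frac{m^2-1}{12\ell}\ge\frac{m(m-1)}{24}.
$$

Proposition 1 and (12) now give $1/F(m)\le288\,\mathcal D(p^v)/(m(m-1))$. The sum of $1/(m(m-1))$ over $\ell/8<m\le\ell/4$ equals $4/\ell$. Thus

$$
\mathcal D(p^v)\ge\frac{\ell}{1152}\sum_{\ell/8<m\le\ell/4}\frac1{F(m)}.
$$

Sum over the $n/\ell$ vectors at each scale $\ell\ge8$. The remaining basis vectors have nonnegative cost, so (18) yields

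$$
\frac n{1152}\sum_{m=2}^{n/4}\frac1{F(m)}\le n-1.
$$

Letting $n\to\infty$ proves (a).

**4. Attainability.** Since $\Phi$ is nondecreasing, Cauchy condensation gives

$$
\sum_k\pi_k=\frac12\sum_{k\ge0}\frac{2^k}{\Phi(2^k)}\le\sum_{m\ge1}\frac1{\Phi(m)}\le1.
$$

Given $m$, choose $k$ with $2^{k-1}\le m\le2^k$. Since $\Phi\ge1$, inequality (17) gives $R\le1$ and

$$
F(m)\le3+72\,\Phi(2^{k-1})\le75\,\Phi(m).
$$

It remains to check that (4) is linear in the sense of Section 4.2. Its weights $h_{t,s}$ are the values of $x_t$ in the scalar recursion started from $\tilde x_s=1$ and $\theta^k_s=0$, with no further gradients. Every update is a convex combination, so all values stay in $[0,1]$. The quantity $x_t+\sum_k\pi_k\theta^k_t$ equals $1$ for $t>s$. By (14), which holds for any reference point, $x_t-\theta_t^k\to0$ for each $k$. Dominated convergence gives $h_{t,s}\to1/(1+\sum_k\pi_k)$. ∎

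### A.6 Proof of Theorem 4 (Adaptive Masses)

Define $E_t$ and $G_t$ as in A.4, using the current masses $\pi_{k,t}$. Initially $\sum_k\pi_{k,1}=\frac12$ and $E_1\le\frac32$.

**1. The Masses Stay Bounded.** We show by induction that $E_t\le\frac32$ and $\sum_k\pi_{k,t}\le1$. Assume both statements up to time $t$.

For $s\le t$, inequality (2) gives $\|\tilde x_s-x^\star\|^2\le E_s\le\frac32$. Each anchor $\theta^k_{s+1}$ is a convex combination of $0,\tilde x_1,\ldots,\tilde x_s$, so $\|\theta^k_{s+1}-x^\star\|^2\le\frac32$ as well.

Inequality (15) applies before the masses change. The update (6) adds total mass $G_s/6$, and hence adds at most $G_s/4$ to the energy. Thus

$$
E_{s+1}\le E_s-2f_s(x_s)-\tfrac34G_s\qquad(s\le t).
$$

This gives $E_{t+1}\le\frac32$ and $\sum_{s\le t}G_s\le2$. Consequently $\sum_k\pi_{k,t+1}\le\frac12+\frac26<1$, which completes the induction. The same inequality gives $\sum_tf_t(x_t)\le\frac34$, so $R\le1$.

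**2. Bounded Mass Controls the Gaps.** The distance bounds in Step 1 give $\|\delta^k_t\|^2\le6$, so $\frac16\alpha_k\|\delta^k_t\|^2\le\frac12$. For $0\le u\le\frac12$ we have $\ln(1+u)\ge\frac34u$. Taking logarithms in (6) and using $\pi_{k,t}\le1$,

$$
\frac{Q_k}{8}\le\ln\frac1{\pi_{k,1}}=\ln\big(2k(k+1)\big).
$$

**3. Final Bound.** For $k=\lceil\log_2m\rceil$ we have $m\le1/\alpha_k\le2m$. Averaging (16) over $j\le m$ gives

$$
F(m)\le3+144\,m\ln\big(2k(k+1)\big).\qquad∎
$$
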